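# Harmful Contributions in a DC Pension Plan with State-Dependent Risk Aversion: A Multiperiod Mean-Variance Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether paying more into a defined contribution (DC) pension plan raises expected retirement wealth. The member follows the linear equilibrium strategy of the mean-variance model of Wang and Chen, in which risk aversion is inversely proportional to the account balance. The covariance of wage growth with the tangency portfolio is assumed nonnegative and below an explicit bound. We call a period harmful if a larger contribution in it, announced at entry, lowers expected retirement wealth. If the squared Sharpe ratios have an infinite sum and the risk aversion coefficient, compounded to retirement, tends to infinity with the time to retirement, then every sufficiently long plan has a harmful period. If the compounded coefficient is nonincreasing, no plan has one. In a stationary model the harmful periods form one interval, and their share of the career tends either to an explicit constant or to one. If the wage is also uncorrelated with the market and has constant mean, then a higher contribution rate lowers expected retirement wealth at some horizon if and only if the squared Sharpe ratio exceeds the interest rate. In suitable arbitrage-free markets, and with enough initial wealth, these effects occur while the balance stays positive almost surely.

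## 1. Introduction

The benefit paid by a defined contribution (DC) plan depends on how much the member pays in and on how the fund is invested. The investment side has often been studied under the mean-variance criterion of Markowitz [1]. Li and Ng [2] solve the multiperiod problem under precommitment, and Yao et al. [3] and Vigna [4] treat pension funds. Since the criterion is time-inconsistent, many authors instead follow Strotz [5] and look for a subgame perfect equilibrium among the member's successive selves; see Björk and Murgoci [6].

With constant risk aversion, the equilibrium amount in risky assets does not depend on wealth (Basak and Chabakauri [7]). Björk et al. [8] therefore take risk aversion inversely proportional to wealth, and Wu [9] gives the multiperiod version. Wage income can enter this model in two ways. Kronborg and Steffensen [10] let risk aversion depend on wealth plus the value of future income. Wang and Chen [11] let it depend on the account balance alone. They obtain a linear equilibrium strategy, under which expected retirement wealth is $\alpha x+\beta cy$ for balance $x$, wage $y$, and contribution rate $c$. All the values of $\beta$ they report before retirement are positive and grow with the horizon.

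Several weaknesses of wealth-dependent risk aversion are known. Wealth can become negative in discrete time (Wu [9], Cui et al. [12], Bensoussan et al. [13]). The strategy can short an asset with a positive premium, depending on the time profile of risk aversion [13, 14]. Bensoussan et al. [14] show that a constrained equilibrium, or the bond alone, can have a higher mean-variance value than the unconstrained equilibrium. Van Staden et al. [15] document further undesirable features under realistic constraints. These are the closest results we know, and they concern strategies, constraints, and objective values.

We ask a more basic question about the model of [11]: *does an extra contribution raise the expected pension at all?* A contribution has no cost in this model, so one would expect it to. To our knowledge, the question has not been considered before.

Our main contributions, all under Assumptions 1 and 2 below, are as follows. (1) We reduce the effect of each contribution to a scalar recursion, for time-varying markets and correlated wages. (2) When the squared Sharpe ratios have an infinite sum, we prove that harmful contributions occur for every schedule of risk aversion whose compounded value tends to infinity. They never occur when that value is nonincreasing. (3) In a stationary model, we locate the harmful periods and find their limiting share of the career. (4) For a stationary model with an uncorrelated wage of constant mean, we give an exact criterion for the coefficient $\beta$ to become negative. The criterion does not involve risk aversion.

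Section 2 sets up the model, and Section 3 contains the general results. Section 4 treats two special cases, Section 5 gives numerical illustrations, and Section 6 concludes. The proofs are in the appendices.

## 2. Model Formulation

The market is frictionless, with one riskless asset and finitely many risky assets. Since we compare horizons with a common retirement date, we count time backwards. Let $X_n$ and $Y_n$ be the balance and the wage when $n$ periods remain. Period $j\ge0$ runs from date $j+1$ to date $j$. A member with horizon $T$ enters with $X_T=x$ and $Y_T=y>0$, and retires with $W=X_0$.

In period $j$, let $r_j>1$ be the gross riskless return, $\mathbf P_j$ the vector of excess returns, $q_j>0$ the wage growth factor, and $\mathbf u_j$ the amounts held in risky assets. Then

$$X_j=r_j(X_{j+1}+c_jY_{j+1})+\mathbf P_j'\mathbf u_j,\qquad Y_j=q_jY_{j+1}.\tag{1}$$

The contribution rates $c_j$ are deterministic and known at entry. In [11] they are all equal.

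*Assumption 1.* The vectors $(\mathbf P_j',q_j)'$ are independent and square integrable. The mean $\mu_j=\mathrm E[\mathbf P_j]$ is nonzero, and $\Sigma_j=\mathrm{Cov}(\mathbf P_j)$ is positive definite.

Put

$$s_j=\mu_j'\Sigma_j^{-1}\mu_j,\quad Z_j=\mathbf P_j'\Sigma_j^{-1}\mu_j,\quad \bar q_j=\mathrm E[q_j],\quad \kappa_j=1-\frac{\mathrm{Cov}(q_j,Z_j)}{\bar q_j}.\tag{2}$$

Thus $s_j$ is the squared maximal Sharpe ratio, and $Z_j$ is the excess return of the tangency portfolio, scaled so that $\mathrm E[Z_j]=\mathrm{Var}(Z_j)=s_j$.

*Assumption 2.* $0\le \mathrm{Cov}(q_j,Z_j)<\bar q_j$, that is, $0<\kappa_j\le1$.

Both assumptions hold throughout. Deterministic wages and wages uncorrelated with the market have $\kappa_j=1$.

*Definition 3.* Let $\gamma_j>0$ be the risk aversion coefficient of period $j$. A feedback strategy $\hat{\mathbf u}$ is an equilibrium if, for every $j$ and every state $(X_{j+1},Y_{j+1})=(x,y)$, the vector $\hat{\mathbf u}_j(x,y)$ maximizes

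$$x\,\mathrm E[W]-\gamma_j\mathrm{Var}(W),\tag{3}$$

given that $\hat{\mathbf u}$ is used in all later periods. The moments are conditional on the state.

*Remark 4.* For $x>0$, objective (3) has the same maximizers as the objective $\mathrm E[W]-(\gamma_j/x)\mathrm{Var}(W)$ of [11]. The form (3), which is also used in [16, 17], remains defined for $x\le0$. It yields the linear strategy and the moment formulas of [11, Theorems 12 and 15], whose derivation applies the linear rule at every later state. Proposition 10 shows that our findings do not require the equilibrium balance to become negative.

Let $\Gamma_0=1$ and $\Gamma_n=r_0\cdots r_{n-1}$.

*Definition 5.* For $0\le j<T$, the multiplier of period $j$ is

$$\Lambda_{T,j}=\frac{1}{\Gamma_{j+1}\mathrm E[Y_{j+1}]}\,\frac{\partial\,\mathrm E[W]}{\partial c_j},\tag{4}$$

where $W$ is generated by the equilibrium strategy. Period $j$ is harmful if $\Lambda_{T,j}<0$. The set of harmful periods is denoted by $H_T$.

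A contribution that is simply left in the riskless asset has multiplier $1$.

## 3. Contribution Multipliers and Harmful Periods

### 3.1. The Recursion for the Multipliers

Define

$$\tau_j=\frac1{2\gamma_j\Gamma_{j+1}}.\tag{5}$$

Starting from $a_0=K_0=1$ and $V_0=0$, set

$$\begin{gathered}L_j=K_j+s_jV_j,\qquad \pi_j=\frac{\tau_ja_j-V_j}{L_j},\qquad m_j=1+s_j\pi_j,\qquad v_j=m_j^2+s_j\pi_j^2,\\ a_{j+1}=m_ja_j,\qquad K_{j+1}=v_jK_j,\qquad V_{j+1}=K_{j+1}-a_{j+1}^2.\end{gathered}\tag{6}$$

We also write

$$\rho_j=\frac{a_j^2}{K_j},\qquad \nu_j=1-\rho_j,\qquad d_j=\frac{K_j}{L_j}=\frac1{1+s_j\nu_j},\qquad b_j=\frac{m_jV_j}{V_{j+1}}.\tag{7}$$

The contributions enter through two more sequences. Starting from $B_0=C_0=0$, set

$$\begin{gathered}f_j=\frac{C_j+a_jB_j}{K_j},\qquad \delta_j=\Gamma_{j+1}c_j-(1-\kappa_j)\bar q_jf_j,\qquad Q_j=\bar q_jC_j+\delta_jV_j,\\ B_{j+1}=\bar q_jB_j+\delta_ja_j-\frac{s_ja_j}{L_j}Q_j,\qquad C_{j+1}=d_jQ_j.\end{gathered}\tag{8}$$

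The next proposition restates the solution of [11] for varying contribution rates, in coordinates suited to our question.

**Proposition 6.** *The equilibrium is unique and is given by*

$$\Gamma_j\hat{\mathbf u}_j(x,y)=\Big(\pi_j\Gamma_{j+1}x-\frac{Q_j}{L_j}y\Big)\Sigma_j^{-1}\mu_j-f_jy\,\Sigma_j^{-1}\mathrm{Cov}(\mathbf P_j,q_j).\tag{9}$$

*With $n$ periods remaining and $\tilde x=\Gamma_nx$, there is a constant $D_n\ge0$ such that*

$$\mathrm E[W]=a_n\tilde x+B_ny,\qquad \mathrm{Var}(W)=V_n\tilde x^2+2C_n\tilde xy+D_ny^2.\tag{10}$$

*Proof.* See Appendix A. □

For a horizon $T$, put $\hat\ell_{T,T}=1$ and, for $j=T-1,\dots,0$,

$$\ell_{T,j}=d_j\big(1-b_j+b_j\hat\ell_{T,j+1}\big),\qquad \Delta_{T,j}=1-(1-\kappa_j)\rho_j\ell_{T,j},\qquad \hat\ell_{T,j}=\frac{\kappa_j\ell_{T,j}}{\Delta_{T,j}}.\tag{11}$$

For $0\le j\le T$, put

$$S_{T,j}=\sum_{i=j}^{T-1}\frac{s_ia_i}{L_i}\prod_{l=j}^{i-1}d_l,\qquad \lambda_{T,j}=a_j-V_jS_{T,j}.\tag{12}$$

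**Theorem 7.** *We have $\ell_{T,j}\le d_j$, $\Delta_{T,j}\ge\kappa_j$, and*

$$\Lambda_{T,j}=a_j\,\ell_{T,j}\prod_{i=j+1}^{T-1}\Delta_{T,i}.\tag{13}$$

*In particular, the multipliers do not depend on $x$, $y$, or the contribution rates. Moreover:*

*(i) Periods $0$ and $T-1$ are never harmful, and $H_T\subseteq H_{T+1}$.*

*(ii) If all $\kappa_i=1$, then $\Lambda_{T,j}=\lambda_{T,j}$.*

*(iii) In general, if none of the periods $j,\dots,T-1$ is harmful, then $\lambda_{T,j}\ge0$.*

*Proof.* See Appendix B. □

### 3.2. Existence and Location of Harmful Periods

Our first main result requires no stationarity, and its second part requires no monotonicity of risk aversion.

**Theorem 8.** *(i) If $\gamma_j\Gamma_{j+1}$ is nonincreasing in $j$, then every multiplier is positive at every horizon.*

*(ii) If $\gamma_j\Gamma_{j+1}\to\infty$ and $\sum_js_j=\infty$, then $H_T$ is nonempty for all sufficiently large $T$.*

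*Proof.* See Appendix C. □

For example, let $r_j=r$ and $s_j=s$, and let $\gamma_j=\gamma g^{-j}$, so that the coefficient is multiplied by $g>0$ each period as the member ages. Then harmful periods occur at some horizon if and only if $g<r$. This includes every constant coefficient.

To locate the harmful periods, define $N=\inf\{j:\pi_j<0\}$.

**Theorem 9.** *Suppose that $\gamma_j\Gamma_{j+1}$ is nondecreasing and $\sum_js_j=\infty$. Then $\pi_j<0$ for all $j\ge N$, and the following hold.*

*(i) Each $H_T$ is either empty or an interval of integers containing $N$.*

*(ii) If $N<\infty$, there is $j^*$ with $1\le j^*\le N$ such that $H_T=\{j^*,\dots,J_T\}$ for all large $T$, where $J_T\to\infty$.*

*(iii) If $\gamma_j\Gamma_{j+1}\to\infty$, then $N<\infty$.*

*Proof.* See Appendix D. □

Thus the harm begins at the period where the coefficient of the balance in (9) changes sign. As the horizon grows, it reaches every fixed period before that one. Only the last $j^*$ contributions escape at all horizons.

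**Proposition 10.** *Suppose that $\gamma_j\Gamma_{j+1}$ is nondecreasing, that each $(\mathbf P_j',q_j)'$ is bounded, and that*

$$\operatorname{ess\,inf}Z_j>-1/\tau_0,\qquad Z_j\le1+s_j\ \text{ a.s.}\tag{14}$$

*Fix $T$, $y$, and a bounded set of contribution schedules. For all sufficiently large $x$ and all these schedules, the equilibrium balance is almost surely positive at every date. For any prescribed $r_j$, $s_j$, and $\gamma_j$, there are arbitrage-free markets with bounded returns satisfying (14).*

*Proof.* See Appendix E. □

Since the multipliers do not depend on $x$, harmful periods also occur for members whose balance never leaves the domain $x>0$ required in [11].

*Remark 11.* The mechanism is clearest when the wage is uncorrelated with the market. A scheduled contribution makes later selves take more risk, and this risk covaries positively with the growth of the present balance. Earlier selves reduce it by cutting their exposure, which is the term $-Q_jy/L_j$ in (9). The accumulated loss of risk premium can exceed the contribution itself.

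The effect needs advance notice, since a contribution first announced in its own period has multiplier $\Lambda_{j+1,j}=a_jd_j>0$. It also needs the particular risk aversion of [11]. Suppose that wages are deterministic and that risk aversion depends on the balance plus discounted future contributions, in the spirit of [10]. The problem then becomes one without contributions, and every multiplier equals $a_T>0$.

## 4. Special Cases

*Special Case 1.* The model is stationary: $r_j=r$, $s_j=s$, $\gamma_j=\gamma$, and $\kappa_j=\kappa$. All parts of Theorem 9 apply. Put $z_j=\tau_ja_j/K_j$.

**Proposition 12.** *In Special Case 1, $\rho_j\to0$ and $z_j\to z$ for some $z\in[0,1)$. Moreover,*

$$m_j\to m=\frac{1+sz}{1+s},\qquad v_j\to v=\frac{1+sz^2}{1+s}>m^2.\tag{15}$$

*If $z>0$, then $m=rv$, $s\ge4r(r-1)$, and $r/(1+s)<rm<1$. For fixed $s$ and $\gamma$, we have $z>0$ whenever $r$ is sufficiently close to $1$.*

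*Proof.* See Appendix F. □

**Theorem 13.** *In Special Case 1, let $\Omega=(1+s)/\kappa$.*

*(i) If $z=0$, which holds for every $\gamma$ when $s<4r(r-1)$, then*

$$\lim_{T\to\infty}\frac{|H_T|}{T}=\frac{\log\Omega}{\log\Omega+\log r}.\tag{16}$$

*(ii) If $z>0$, then $T-|H_T|$ is bounded.*

*Proof.* See Appendix G. □

So a positive share of a long career is always harmful. For fixed $s$ and $\gamma$ and a small enough interest rate, all but boundedly many contributions are harmful.

*Special Case 2.* In addition, the wage is uncorrelated with the risky assets, $\bar q_j=\bar q$, and $c_j=c$. As in [11], write

$$\mathrm E[W]=\alpha_Tx+\beta_Tcy,\qquad \alpha_T=r^Ta_T,\qquad \beta_T=\sum_{j=0}^{T-1}r^{j+1}\bar q^{\,T-1-j}\lambda_{T,j}.\tag{17}$$

**Theorem 14.** *In Special Case 2, $\mathrm{Var}(W)$ is strictly increasing in $c\ge0$ whenever $T\ge2$ and $x>0$. If $\bar q=1$, then*

$$\beta_T=\frac r{r-1}\Big(\alpha_T-1-\frac{S_{T,0}}{2\gamma}\Big).\tag{18}$$

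*For every $\gamma>0$ the following hold.*

*(i) If $\bar q=1$ and $s\le r-1$, then $\beta_T$ is positive and strictly increasing in $T\ge1$.*

*(ii) If $\bar q=1$ and $s>r-1$, then $\alpha_T\to0$ exponentially, and $\beta_T$ converges to a finite limit $\beta_\infty<-r/(r-1)$.*

*(iii) If $s>r-1$, then for each $\bar q\ge1$ the ratio $\beta_T/\bar q^{\,T}$ has a finite limit $F(\bar q)$. There is $q^*>1$ such that $F<0$ on $[1,q^*)$, $F(q^*)=0$, and $F>0$ on $(q^*,\infty)$.*

*Proof.* See Appendix H. □

*Remark 15.* Suppose that $s>r-1$ and $1\le\bar q<q^*$. At all long horizons, contributing nothing then gives a higher mean and a lower variance than any positive contribution rate.

In case (ii), with $x$ and $c>0$ fixed, expected retirement wealth converges to a debt. This debt exceeds the value $rcy/(r-1)$ of a perpetuity of the expected contributions, so the balance cannot then remain positive. Indeed, $X_1>0$ almost surely implies $\mathrm E[W]>0$, and hence $x>-\beta_Tcy/\alpha_T$. The initial wealth needed for the positivity condition of [11, Remark 13] therefore grows at least exponentially with the horizon.

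## 5. Numerical Illustration

The values below are rounded evaluations of (6), (12), and (16)–(18). They are not used in the proofs.

### 5.1. The Market of Wang and Chen

The data of [11] have $r=1.0115$ and $\bar q=1.002$, and their Table 1 gives $s\approx0.0149$. The reported wage covariances are negligible, so we take $\kappa=1$. For $\gamma=0.5$, formula (17) gives $\beta_2=2.0515$ and $\beta_3=3.1198$, in agreement with that table.

Here $r-1<s<4r(r-1)$. By Theorem 13, the limiting share of harmful periods is about $56\%$ for every $\gamma$. The ten-period experiments of [11] cannot show this. By (B.3) below, a harmful period needs $T>1/s\approx67$ when $\kappa=1$. This bound is only necessary, and the horizon actually required in a calibrated market may exceed a working life.

### 5.2. A Short-Horizon Example

Take $r=2$, $s=4$, $\gamma=1/4$, and $\bar q=\kappa=1$. These values are chosen to make the effect appear early. We have $\tau_j=2^{-j}$ and $\pi_1=-1/30$, so $N=1$.

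TABLE 1: Multipliers and harmful periods under different horizons.

| $T$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|
| $\Lambda_{T,1}$ | 3.22 | 1.93 | 0.92 | 0.15 | −0.38 | −0.69 | −0.83 | −0.87 |
| Number of harmful periods | 0 | 0 | 0 | 0 | 2 | 3 | 4 | 5 |
| $\beta_T$ | 14.9 | 31.8 | 49.9 | 62.9 | 61.5 | 41.4 | 13.6 | −6.6 |

Harmful periods appear at $T=6$. At $T=9$, raising the contribution rate itself lowers the expected pension.

## 6. Conclusion

When risk aversion is inversely proportional to the account balance, the equilibrium response to a contribution can cost more than the contribution adds. Under Assumptions 1 and 2, our findings are as follows.

(1) Harmful periods occur at long horizons if $\gamma_j\Gamma_{j+1}\to\infty$ and $\sum_js_j=\infty$.

(2) In a stationary model they form one interval, whose share of the career tends to (16) or to one.

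(3) In a stationary model with an uncorrelated wage of constant mean, the contribution rate is harmful at some horizon exactly when $s>r-1$.

(4) The defect disappears if risk aversion is $\gamma/(\Gamma_{j+1}x)$, that is, if the balance is measured in retirement-date money.

We have not treated portfolio constraints or wages negatively correlated with the tangency portfolio.

## Appendix

An omitted index is $j$ throughout.

### A. Basic Identities and Proof of Proposition 6

From (6), $V_{j+1}=m^2V+s\pi^2K$ and

$$m=\frac{K+s\tau a}{L},\qquad mV+\pi K=V+\pi L=\tau a.\tag{A.1}$$

It follows that

$$V_{j+1}=mV+s\tau a\pi=\frac{KV+s\tau^2a^2}{L}.\tag{A.2}$$

By induction, $a_j>0$, $m_j>d_j>0$, and $V_j>0$ for $j\ge1$. Since $\rho_{j+1}=\rho_jm_j^2/v_j\le\rho_j$, we have $0<\nu_1\le\nu_j<1$ for $j\ge1$. Equations (A.1) and (A.2) also give

$$1-b_j=\frac{s\tau a\pi}{V_{j+1}},\qquad L_{j+1}\pi_{j+1}=(\tau_{j+1}-\tau_j)a_{j+1}+K_j\pi_j,\tag{A.3}$$

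$$\frac{V_{j+1}}{a_{j+1}}=\frac{K\,(V/a)+s\tau a\cdot\tau}{K+s\tau a}.\tag{A.4}$$

In particular, $1-b_j$ has the sign of $\pi_j$, and $V_{j+1}/a_{j+1}$ lies between $V_j/a_j$ and $\tau_j$.

We now prove Proposition 6. Formula (10) is clear for $n=0$. Assume it for $n=j$, and consider period $j$ at the state $(x,y)$. Put $\tilde x=\Gamma_{j+1}x$. Objective (3) is a positive multiple of $2\tau\tilde x\,\mathrm E[W]-\mathrm{Var}(W)$.

Let $h=\Sigma^{-1}\mathrm{Cov}(\mathbf P,q)$, so that $\mu'h=(1-\kappa)\bar q$. Take $\omega=\Gamma_j\mathbf u+fyh$ as the control. The mean of $\Gamma_jX_j$ is $\bar X=\tilde x+\delta y+\mu'\omega$.

By the induction hypothesis, the second moment of $W$ given $(X_j,Y_j)$ is $K(\Gamma_jX_j+fY_j)^2$ plus a multiple of $Y_j^2$. Also, $q-h'\mathbf P$ is uncorrelated with $\mathbf P$. Hence

$$\mathrm E[W]=a\bar X+\bar qBy,\qquad \mathrm{Var}(W)=V\bar X^2+2\bar qCy\bar X+K\omega'\Sigma\omega+\text{const}\cdot y^2,\tag{A.5}$$

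where the constant does not depend on $\omega$ or $\tilde x$. The objective is strictly concave in $\omega$. Its first-order condition is

$$K\Sigma\omega=(\tau a\tilde x-V\bar X-\bar qCy)\mu.$$

The solution is $\omega=(\pi\tilde x-Qy/L)\Sigma^{-1}\mu$, which is (9). Then $\bar X=m\tilde x+(\delta-sQ/L)y$.

Substituting into (A.5) gives $a_{j+1}$, $B_{j+1}$, and $V_{j+1}$ as stated. By (A.1), the coefficient of $2\tilde xy$ in the variance is

$$mQ-\frac{sQ}{L}(mV+\pi K)=\Big(m-\frac{s\tau a}{L}\Big)Q=dQ=C_{j+1}.$$

Finally, $D_{j+1}\ge0$ because $D_{j+1}y^2$ is the variance at $x=0$. □

### B. Proof of Theorem 7

Fix $T$ and drop it from the notation. Write $\bar Y_j=\mathrm E[Y_j]$ and $\Theta_j=\prod_{i=j}^{T-1}\Delta_i$. We show by downward induction that there is $\hat\sigma_j\ge0$, independent of the contribution rates, with $\hat\ell_j=1-\hat\sigma_jV_j/a_j$ and

$$B_Ty=\bar Y_j\Theta_j(B_j-\hat\sigma_jC_j)+\sum_{i=j}^{T-1}\Theta_{i+1}a_i\ell_i\,\Gamma_{i+1}c_i\bar Y_{i+1}.\tag{B.1}$$

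For $j=T$, take $\hat\sigma_T=0$. Given $\hat\sigma_{j+1}$, put $\sigma=(sa+K\hat\sigma_{j+1})/L$. Then

$$1-\frac{\sigma V}{a}=d\Big(1-\frac{\hat\sigma_{j+1}V}{a}\Big)=d\big(1-b(1-\hat\ell_{j+1})\big)=\ell.$$

Thus $\ell\le d\le1$ and $\Delta\ge\kappa$. By (8),

$$B_{j+1}-\hat\sigma_{j+1}C_{j+1}=\bar q(B-\sigma C)+\delta a\ell=\Gamma_{j+1}c\,a\ell+\bar q\Delta(B-\hat\sigma_jC),$$

where

$$\hat\sigma_j=\frac{\sigma+(1-\kappa)a\ell/K}{\Delta}=\frac{(1-(1-\kappa)\nu)\sigma+(1-\kappa)a/K}{\Delta}\ge0.$$

The first expression gives $1-\hat\sigma_jV/a=\kappa\ell/\Delta=\hat\ell_j$, which completes the induction. Taking $j=0$ in (B.1) proves (13).

The map $\ell\mapsto\kappa\ell/(1-(1-\kappa)\rho\ell)$ is increasing on $(-\infty,1]$ and preserves signs. On $[0,1]$ it does not exceed $\ell$.

(i) We have $b_0=0$ and $d_0=1$, so $\ell_{T,0}=1$. Also $\ell_{T,T-1}=d_{T-1}>0$. Since $\hat\ell_{T+1,T}\le1=\hat\ell_{T,T}$ and each step of (11) is monotone, $\ell_{T+1,j}\le\ell_{T,j}$ for $j<T$.

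(ii) If all $\kappa_i=1$, then $\Delta_i=1$, and $\hat\sigma_j=S_{T,j}$ because

$$L_jS_{T,j}=s_ja_j+K_jS_{T,j+1},\qquad S_{T,T}=0.\tag{B.2}$$

Hence $\Lambda_{T,j}=a_j\ell_{T,j}=\lambda_{T,j}$.

(iii) By (ii), $\lambda_{T,i}/a_i$ solves (11) with every $\kappa_i$ replaced by $1$. If $\ell_{T,i}\ge0$ for all $i\ge j$, then $\hat\ell_{T,i}\le\ell_{T,i}$ for these $i$. Downward induction gives $\lambda_{T,j}/a_j\ge\ell_{T,j}\ge0$. □

We record some consequences of (12) for later use. Since $d_l\le m_l$ and $L_i\ge K_i$,

$$S_{T,j}\le\frac1{a_j}\sum_{i=j}^{T-1}s_i\rho_i,\qquad 0\le V_jS_{T,j}\le a_j\sum_{i=j}^{T-1}s_i\frac{\rho_i}{\rho_j}\le a_j\sum_{i=j}^{T-1}s_i.\tag{B.3}$$

Equation (B.2) gives $\lambda_j=d_j(a_j-V_jS_{j+1})$. Together with (A.1) and (A.2), it yields, for $j<T$,

$$S_j-S_{j+1}=\frac{s_j\lambda_j}{K_j},\tag{B.4}$$

$$\lambda_{j+1}-\lambda_j=\frac{s_j\tau_ja_j^2}{L_j}(1-\tau_jS_{j+1})=\tau_j(a_jS_j-a_{j+1}S_{j+1}).\tag{B.5}$$

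### C. Proof of Theorem 8

(i) Here $\tau_j$ is nondecreasing and $\pi_0=\tau_0>0$. By (A.3), $\pi_j>0$ and $0\le b_j<1$ for all $j$. Then (11) gives $\ell_{T,j}>0$.

(ii) Here $\tau_j\to0$. The sets $H_T$ are nested, so it suffices to derive a contradiction from the assumption that all of them are empty.

By Theorem 7(iii), all $\lambda_{T,j}\ge0$. For $j\ge1$, the sequence $S_{T,j}$ therefore increases with $T$ to a limit $S_j\le a_j/V_j$. Put $\lambda_j=a_j-V_jS_j\ge0$. Identities (B.4) and (B.5) pass to the limit. By (B.4), $S_j$ is nonincreasing and

$$\sum_{j\ge1}\frac{s_j\lambda_j}{K_j}\le S_1<\infty.\tag{C.1}$$

Choose $j_0\ge1$ such that $\tau_jS_{j+1}\le1/2$ for $j\ge j_0$. For these $j$, (B.5) gives

$$2(\lambda_{j+1}-\lambda_j)\ge\frac{s_j\tau_ja_j^2}{L_j}\ge s_j\pi_ja_j=a_{j+1}-a_j,$$

and the second expression is positive. Hence, for $j>j_0$, we have $\lambda_j\ge\lambda_{j_0+1}>0$ and $a_j\le a_{j_0}+2\lambda_j$. So $a_j\le M\lambda_j$ for some constant $M$.

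Let $\bar\tau=\sup_j\tau_j$. By (A.4), $V_j\le\bar\tau a_j$. Therefore, for $j>j_0$,

$$K_j\le\frac{V_j}{\nu_1}\le\frac{\bar\tau M}{\nu_1}\lambda_j.$$

Now (C.1) implies $\sum_js_j<\infty$, a contradiction. □

### D. Proof of Theorem 9

Since $\tau_j$ is nonincreasing, (A.3) shows that $\pi_j<0$ for all $j\ge N$. Thus $b_j\le1$ for $j<N$, and $b_j>1$ for $j\ge N$. Also $N\ge1$.

(i) If $j<N$ is harmful, then (11) forces $\hat\ell_{T,j+1}<0$. So $j+1<T$ and $j+1$ is harmful. If $j\ge N$ and $j+1$ is harmful, then (11) gives $\ell_{T,j}<0$. These two implications prove (i).

(ii) Fix $j\ge N$, and suppose that $j$ is not harmful at any horizon. By (i), no period $i\ge j$ is harmful at any horizon. By Theorem 7(iii), $\lambda_{T,j}\ge0$ for all $T>j$.

Put $\Pi_i=\prod_{l=j}^{i-1}d_l$. By (12), the series $\sum_{i\ge j}s_i\Pi_ia_i/L_i$ converges. We have $L_i\le(1+s_i)V_i/\nu_1$ and $\sum_is_i/(1+s_i)=\infty$. It follows that

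$$\liminf_{T\to\infty}\Pi_Ta_T/V_T=0.\tag{D.1}$$

Since $\lambda_{T,i}/a_i$ solves (11) with $\kappa=1$,

$$\frac{\lambda_{T,i}}{V_i}=-\frac{a_id_i(b_i-1)}{V_i}+d_i\frac{\lambda_{T,i+1}}{V_{i+1}}.$$

Iterate from $i=j$ to $T-1$, use $\lambda_{T,T}=a_T$, and drop all negative terms except the first. This gives

$$\frac{\lambda_{T,j}}{V_j}\le-\frac{a_jd_j(b_j-1)}{V_j}+\frac{\Pi_Ta_T}{V_T}.$$

By (D.1), the right side is negative for some $T$, a contradiction.

So every $j\ge N$ is eventually harmful. The sets $H_T$ are nested intervals that omit $0$, and (ii) follows.

(iii) This follows from (i) and Theorem 8(ii). □

### E. Proof of Proposition 10

By (1) and (9),

$$\Gamma_jX_j=(1+\pi_jZ_j)\Gamma_{j+1}X_{j+1}+\zeta_j,$$

where $\zeta_j$ does not depend on $x$ and is bounded uniformly over the given schedules. It is therefore enough to bound each $1+\pi_jZ_j$ below by a positive constant.

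If $\pi_j<0$, then $\pi_j>-V_j/L_j>-1/(1+s_j)$, and we use $Z_j\le1+s_j$.

If $\pi_j\ge0$, then $\pi_i\ge0$ for all $i\le j$ by (A.3), so $a_j\ge1$. Hence $\pi_j\le\tau_ja_j/K_j\le\tau_j/a_j\le\tau_0$, and we use the first bound in (14).

For the last statement, fix $0<\epsilon<1/\tau_0$. Let $Z$ have mean $s_j$ and take the two values $-\epsilon$ and $s_j+s_j/(s_j+\epsilon)$. Its variance is $s_j$. A single risky asset whose excess return is a small positive multiple of $Z$ has $Z_j=Z$, satisfies (14), and admits no arbitrage. □

### F. Proof of Proposition 12

From (6),

$$\pi_j=\frac{z_j-\nu_j}{1+s\nu_j},\qquad z_{j+1}=\frac{z_jm_j}{rv_j},\qquad \rho_{j+1}=\frac{\rho_jm_j^2}{v_j}.\tag{F.1}$$

By Theorem 9, $0<z_j<\nu_j<1$ for $j\ge N$.

Suppose that $\rho_j$ has a positive limit. Then $\pi_j/m_j\to0$, and so $1/m_j=1-s\pi_j/m_j\to1$. Thus $\pi_j\to0$ and $z_{j+1}/z_j\to1/r$. This gives $z_j\to0$ and then $\nu_j\to0$, contrary to $\nu_j\ge\nu_1$. Hence $\rho_j\to0$.

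Now $\pi_j=(z_j-1)/(1+s)+o(1)$, and therefore

$$z_{j+1}=\varphi(z_j)+o(1),\qquad \varphi(\zeta)=\frac{\zeta(1+s\zeta)}{r(1+s\zeta^2)}.$$

The derivative $\varphi'$ has the sign of $1+2s\zeta-s\zeta^2$, so $\varphi$ increases on $[0,1]$. It has at most three fixed points.

Suppose that $z_j$ does not converge. Choose $\zeta$ strictly between its lower and upper limits with $\varphi(\zeta)\ne\zeta$. If $\varphi(\zeta)<\zeta$, then for large $j$ the inequality $z_j\le\zeta$ implies $z_{j+1}\le\zeta$. This contradicts the choice of $\zeta$. The case $\varphi(\zeta)>\zeta$ is symmetric.

So $z_j$ converges to a fixed point $z$, and $z<1$ because $\varphi(1)=1/r$. This gives (15), with $v-m^2=s(1-z)^2/(1+s)^2>0$.

If $z>0$, then $m=rv$, that is, $rsz^2-sz+r-1=0$. The discriminant condition is $s\ge4r(r-1)$. Moreover, $m=rv>rm^2$ gives $rm<1$, and $m>1/(1+s)$ by (15).

For the last statement, note that $\nu_1$ has a positive limit as $r\downarrow1$. We may therefore assume

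$$r\le1+\frac{s\nu_1^2}{8(1+s)}<2.\tag{F.2}$$

We have $v_j-m_j=s\pi_j(m_j+\pi_j)$ and

$$m_j+\pi_j=\frac{\rho_j+(1+s)z_j}{1+s\nu_j}\ge z_j.$$

For $j\ge N$ this gives $v_j<m_j<1$, and by (F.1),

$$z_{j+1}\ge\frac{z_j}{r}\Big(1+\frac{s}{1+s}z_j(\nu_j-z_j)\Big).$$

If $\nu_1/4\le z_j\le\nu_1/2$, then $z_{j+1}\ge z_j$ by (F.2). If $z_j\ge\nu_1/2$, then $z_{j+1}\ge\nu_1/4$.

Finally, $\pi_{N-1}\ge0$ and (A.4) give $V_N/a_N\le\tau_{N-1}=r\tau_N$. Thus $z_N\ge\nu_N/r\ge\nu_1/2$. Hence $z_j\ge\nu_1/4$ for all $j\ge N$, and $z>0$. □

### G. Proof of Theorem 13

Let $T$ be large and $J=J_T$. Then $N\le J\le T-2$ and $J\to\infty$. Put $\ell_{T,T}=1$. For $J\le j<T$, write (11) as

$$\ell_{T,j}=A_j\ell_{T,j+1}-e_j,\qquad e_j=d_j(b_j-1)>0,$$

where $A_{T-1}=d_{T-1}b_{T-1}$ and $A_j=d_jb_j\kappa/\Delta_{T,j+1}$ for $j\le T-2$. Iteration gives

$$\ell_{T,j}=(1-U_j)\prod_{i=j}^{T-1}A_i,\qquad U_j=\sum_{k=j}^{T-1}\frac{e_k}{\prod_{i=k}^{T-1}A_i}.$$

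Since $J$ is the largest harmful index,

$$U_J>1\ge U_{J+1}.\tag{G.1}$$

By Proposition 12, $d_j\to1/(1+s)$ and $b_j=m_j\nu_j/(v_j\nu_{j+1})\to m/v$. For $J\le j\le T-2$ we have $0\le\ell_{T,j+1}\le1$, so $|\Delta_{T,j+1}-1|\le\rho_J$. Therefore, as $T\to\infty$, $A_j\to m/(v\Omega)$ uniformly over these $j$. Also $A_{T-1}\to m/(v(1+s))$.

(i) If $z=0$, then $m=v$ and $z_{j+1}/z_j\to1/r$. By (A.3),

$$e_j=\frac{s\,d_j|\pi_j|}{v_j\nu_{j+1}}\,z_j,$$

and the factor multiplying $z_j$ has a positive finite limit. So the $k$th term of $U_j$ equals $r^{-k}\Omega^{T-k}\exp(o(T))$, uniformly in $J\le k<T$. There are at most $T$ terms, and $r^{-k}\Omega^{T-k}$ decreases in $k$. Hence

$$\log U_j=(T-j)\log\Omega-j\log r+o(T),\qquad j=J,\ J+1.$$

By (G.1), $(T-J)\log\Omega-J\log r=o(T)$. Since $|H_T|=J-j^*+1$, this proves (16).

(ii) If $z>0$, then $m/v=r<1+s$. For large $T$, all $A_i\le1$ and all $e_k\ge(r-1)/(2(1+s))$ in the range considered. By (G.1), $T-1-J\le2(1+s)/(r-1)$. □

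### H. Proof of Theorem 14

The model depends on $c$ and $y$ only through $cy$. Hence $C_T$ is proportional to $c$ and $D_T$ to $c^2$. Here (8) reads $C_{j+1}=d_j(\bar qC_j+r^{j+1}cV_j)$, so $C_T>0$ for $T\ge2$ and $c>0$. The statement on the variance follows from (10).

Let $\bar q=1$. Multiply (B.5) by $r^{j+1}=1/(2\gamma\tau_j)$ and sum over $0\le j<T$. Since $\lambda_{T,0}=1$ and $\lambda_{T,T}=a_T$, we obtain

$$\Big(\frac{\beta_T}{r}-1+\alpha_T\Big)-\beta_T=\frac{S_{T,0}}{2\gamma}.$$

This is (18).

(i) By (12), the bound $d_l\le m_l$, and (A.1),

$$\frac{S_{T+1,0}-S_{T,0}}{2\gamma}\le\frac{sa_T^2}{2\gamma L_T}=r\alpha_T(m_T-d_T).$$

Also $\alpha_{T+1}-\alpha_T=\alpha_T(rm_T-1)$. Hence

$$\beta_{T+1}-\beta_T\ge\frac r{r-1}\,\alpha_T(rd_T-1)>0,$$

because $d_T>1/(1+s)\ge1/r$. Since $\beta_0=0$, this proves (i).

(ii) We have $\alpha_{T+1}/\alpha_T\to rm$. If $z=0$, then $rm=r/(1+s)<1$. If $z>0$, then $rm<1$ by Proposition 12. So $\alpha_T\to0$ exponentially.

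Since $\rho_{i+1}/\rho_i\to m^2/v<1$, (B.3) shows that $S_{T,0}$ increases to a finite positive limit. Now use (18).

(iii) The same ratio limit shows that $\sum_{i\ge j}\rho_i/\rho_j$ is bounded in $j$. By (B.3), $|\lambda_{T,j}|\le Ma_j$ for a constant $M$. Moreover, $\lambda_{T,j}$ is nonincreasing in $T$, with a limit $\lambda_{\infty,j}$. The sequence $a_j$ does not depend on $\bar q$, so $\sum_jr^ja_j<\infty$ by (ii). Dominated convergence in (17) gives

$$\frac{\beta_T}{\bar q^{\,T}}\longrightarrow F(\bar q)=\sum_{j\ge0}\Big(\frac r{\bar q}\Big)^{j+1}\lambda_{\infty,j},$$

and $F$ is continuous on $[1,\infty)$.

We finish with the usual argument for Descartes' rule of signs. By Theorem 9, $\lambda_{\infty,j}\ge0$ for $j<j^*$ and $\lambda_{\infty,j}<0$ for $j\ge j^*$. So each term of $\bar q^{\,j^*}F(\bar q)$ is nondecreasing in $\bar q$, and the terms with $j\ge j^*$ are strictly increasing. By (ii), $F(1)<0$, while $\bar qF(\bar q)\to r>0$ as $\bar q\to\infty$. Hence $F$ has exactly one zero $q^*>1$, with the stated signs. □
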